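# Bounding the Quota Slack of End-to-End Fair Sortition by Total Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sortition panel should give every citizen the same chance of serving, and it should match the population on a set $F$ of demographic features. Known guarantees achieve both only if the quotas are relaxed by a number of seats that grows with $|F|$, and order $\sqrt{|F|}$ is necessary in the worst case. We show that the number of features can be replaced by the amount of information that they share. Suppose that the features have total correlation $I$ and that every feature value has population share at least $p$. Then a slack of $O\big(\sqrt{(1+I)/p}\,\log^2(|F|/p)\big)$ seats is compatible with giving every citizen a $1-\varepsilon$ fraction of her fair selection probability, despite self-selection. In the worst case, this is optimal up to logarithmic factors.

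The algorithm needs the participation probabilities, the joint distribution of the features, and enough invitations. An oversampling factor polynomial in $|F|/(p\varepsilon)$ suffices if the panel is also polynomially large, and a factor exponential in $|F|$ suffices for every panel size. We do not claim running time polynomial in $|F|$. For binary features with weak interactions, we obtain a slack below two seats for any number of features, again with exponential oversampling.

## 1 Introduction

How closely can a panel resemble the population if every citizen must be equally likely to sit on it? Organizers of citizens' assemblies invite a random sample of the population, collect a pool of volunteers, and select the panel subject to quotas. The quotas are often the floor and ceiling of each group's proportional share.

Flanigan, Gölz, Gupta, and Procaccia [12] showed that this process can be *end-to-end fair*: each of $n$ citizens can reach a panel of size $k$ with probability nearly $k/n$, although citizens volunteer at different rates. Their quotas, however, are looser than those used in practice. Besides a multiplicative loss, they give up $|F|$ seats per quota through the Beck–Fiala theorem [3], and they suggest that progress on the Beck–Fiala conjecture might reduce this loss.

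Guo, Fang, and Lu have since proved that conjecture [14]. Under full participation, a result of Ercan [10, Theorem 1.6] now gives an exactly fair lottery, with repetitions allowed, whose slack is $O(\sqrt{|F|})$. No better order is possible as a function of $|F|$.

Yet the number of features cannot be the real obstacle. If the features are independent, Latin hypercube sampling [18] meets floor and ceiling quotas for any number of them. That construction shuffles each feature separately, so any dependence among the features makes it unfair. We ask what happens between independence and the worst case.

### 1.1 Our Techniques and Results

We measure dependence by the *total correlation* $I$, which is the sum of the entropies of the features minus their joint entropy [25]. It does not change when an independent feature is added, and it grows by at most $\log 2$ when an arbitrary binary feature is added. Let $p$ be the smallest share of a feature value, and let $\tau=(1+I)/p$.

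- *Every population.* An exactly fair lottery with slack $O(\sqrt\tau\log^2(|F|/p))$ exists. So does one with slack $O(\tau\log 2k)$, a bound in which $|F|$ does not appear (Theorem 2). With enough invitations, the same slack is compatible with nearly exact end-to-end fairness (Theorem 1).
- *Constant slack.* For weakly interacting binary features, the slack is less than two seats, even when $I$ grows linearly in $|F|$ (Theorem 9). If every feature remains uncertain given the others, floor and ceiling quotas can be met once the panel and the oversampling are polynomially large (Proposition 10).
- *Lower bounds.* The factor $\sqrt\tau$ is necessary up to a logarithm. For small panels, a very large number of invitations is necessary too (Section 5).

The main proof draws a block of seats one feature at a time. The block's error consists of a rounding term, at most one per coordinate, and a term whose Euclidean length is controlled by $I$. We show that the next block can cancel almost all of this error in expectation if it is drawn from a mildly reweighted population. Halving the block size repeatedly yields one well-balanced panel. A duality argument then turns such panels into an exactly fair lottery, at the cost of two extra features.

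### 1.2 Related Work

Later sortition algorithms take the quotas as given and optimize fairness or entropy within the pool [6, 11]. We instead ask which quotas are compatible with fairness to the population. The closest results are [10, 12, 14], Spencer's theorem [23], and the cube method [9], whose bounds grow polynomially with the number of features. Theorem 2 can also be read as an approximate multivariate form of complete mixability [24]. Existing Latin hypercube schemes for dependent variables work with ranks [20] or stratify conditional distributions [19]. Our blocks resemble the latter.

We use several known ideas:

- pivotal sampling [8] and bitwise rounding [16];
- Marton's combination of the chain rule with Pinsker's inequality [17];
- Maurey's empirical method [21], offset processes [15], and information-theoretic chaining [2];
- calibration weights [7] and the absorbing method [22].

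The product inequality behind Lemma 4 has the form of the Carlen–Lieb–Loss inequality [4]. Theorem 9 combines the constraint dropping of [3] with influence matrices [1] and the viewpoint of localization schemes [5].

## 2 Model

**Agents.** We use the model of [12]. The population $N$ has $n$ agents. Each feature $f\in F$ maps $N$ onto a set $V_f$ of at least two values, and $n_{f,v}$ agents have value $v$. An agent's *type* is the vector of her values, and $T$ is the number of types that occur. The *slack* of a list of $k$ agents is the largest absolute difference, over all $f,v$, between its number of members with value $v$ and $k\,n_{f,v}/n$.

**Panel Selection Process.** The organizer invites $r$ agents, uniformly without replacement. Invited agents join the pool independently, agent $i$ with probability $q_i>0$. Put $q^*=\min_iq_i$, and call $\alpha=q^*r/k$ the *oversampling factor*. A sampling algorithm returns $k$ distinct pool members or fails. It is *$\varepsilon$-fair* if
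$$\mathbb P[i\in\mathit{Panel}]\ge(1-\varepsilon)\,k/n\qquad\text{for every }i\in N.$$
Our algorithms know $q^*$, the $q_i$ of the pool members, and the population share of each type.

**Dependence.** Logarithms are natural unless marked otherwise. For a uniformly random agent $i$, define
$$I=\sum_{f\in F}\operatorname{Ent}(f(i))-\operatorname{Ent}\big((f(i))_{f\in F}\big).$$
This is the Kullback–Leibler divergence of the type distribution from the product $\nu$ of its marginals. Let
$$p=\min_{f,v}\frac{n_{f,v}}n,\qquad \tau=\frac{1+I}p,\qquad L=\log\frac{|F|}p,\qquad \Delta=\min\{\sqrt\tau\,L^2,\ \tau\log 2k\}.$$
The letter $C$ denotes absolute constants, which may change between occurrences.

## 3 Sampling Algorithm

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $K=(|F|/(p\varepsilon))^C$. Suppose that either $\alpha\ge K$ and $k\ge K$, or $\alpha\ge K^2T$. Then there is an $\varepsilon$-fair sampling algorithm all of whose panels have slack at most $C\Delta$.*

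For fixed features and fixed $p$, the precondition holds once $\alpha$ is large enough, whatever the panel size. The core of the theorem is a statement about the population alone.

**Theorem 2.** *For every population and every $k\le n$, there are random agents $X_1,\dots,X_k$, not necessarily distinct, such that each is uniform on $N$ and the list always has slack at most $C\Delta$.*

This section describes the construction. The proofs are in Appendix B.

### 3.1 Algorithm Part I: Drawing a Block

We first express the features as yes/no questions. For each feature, build a Huffman tree on its values, weighted by their shares. Number the internal nodes of all trees $1,\dots,d$, feature by feature, with parents before children. Let $A_j$ be the set of agents whose value lies below node $j$, and let $B_j$ be the set below its left child. Define
$$Y_j=\mathbf 1_{B_j}-c_j\mathbf 1_{A_j},\qquad c_j=|B_j|/|A_j|.$$

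We add two *spare coordinates* $Y_{d+1},Y_{d+2}$, which may be any functions $N\to[-1,1]$ with population mean zero. All bounds below hold for every choice of them. Thus $Y(i)\in[-1,1]^D$, where $D=d+2\le2|F|/p$.

Let $\mu$ be the uniform distribution on $N$, and write $\rho(g)$ for the mean of $g$ under a distribution $\rho$. Then $\mu(Y)=0$. Call $\rho$ *admissible* if $\rho\le2\mu$. The *predictable part* of $Y$ under $\rho$ is
$$U_j=\mathbb E_\rho[Y_j\mid\mathbf 1_{B_1},\dots,\mathbf 1_{B_{j-1}}]\quad(j\le d),\qquad U_j=Y_j\quad(j>d).$$
Let $\Sigma=\mu(YY^\top)$, and let $\mathcal H$ be spanned by its eigenvectors with eigenvalue below $p/8$. These are the directions in which reweighting the population has little effect. We write $|\cdot|$ for the Euclidean norm.

**Lemma 3.**
*(a) Any list of $k$ agents has slack at most $4\|\sum_aY(X_a)\|_\infty$.*
*(b) Every admissible $\rho$ satisfies $\rho(|U|^2)\le3(1+I)$.*
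*(c) $\dim\mathcal H\le30\tau$.*

A block answers the questions in order, using pivotal sampling across its seats for each question. Let $\psi(x)=e^x-1-x$.

**Lemma 4.** *For admissible $\rho$ and $s\ge1$, there are random agents $X_1,\dots,X_s$, each with law $\rho$, with the following properties. The coordinates of $b=\sum_a(Y-U)(X_a)$ are centered, uncorrelated, and lie in $[-1,1]$. For every $g:N\to\mathbb R$, the variable $S(g)=\sum_ag(X_a)-s\rho(g)$ satisfies*
$$\log\mathbb Ee^{S(g)}\le\tfrac s2\,\rho(\psi(2g)),\qquad \mathbb E\,S(g)^2\le2s\,\rho(g^2).\tag{1}$$

### 3.2 Algorithm Part II: Cancelling the Error of a Block

Consider the symmetric convex set
$$\mathcal M=\{\mu(\phi Y)\ :\ \phi:N\to[-\tfrac12,\tfrac12]\}.$$
Each of its points equals $\rho(Y)$ for an admissible distribution, namely $\rho=(1+\phi-\mu(\phi))\mu$. A block of size $s$ can therefore be given any expected sum in $s\mathcal M$.

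The error of a block can be of order $\sqrt s$. The key lemma shows that nearly all of it is within reach of a smaller block.

**Lemma 5.** *The error $Z=\sum_aY(X_a)-s\rho(Y)$ of the block in Lemma 4 satisfies*
$$\mathbb E\operatorname{dist}_\infty\!\big(Z,\tfrac s3\mathcal M\big)\le C\min\big\{\tau,\ \sqrt{\tau L\log2s}\big\}.$$

We apply this to blocks of geometrically decreasing size.

**Lemma 6.** *For every $s\ge1$ and $y\in\frac s2\mathcal M$, there are random agents $X_1,\dots,X_s$, each with an admissible law, such that*
$$\mathbb E\Big\|\sum_aY(X_a)-y\Big\|_\infty\le C\log(2s)\,\min\big\{\tau,\ \sqrt{\tau L\log2s}\big\}.$$

We need Lemma 6 for at most $k_0=\lceil64D^2/p\rceil$ seats. The other seats can be filled by linear programming.

**Lemma 7.** *Let $w\in\mathbb R_{\ge0}^N$ have an integer total. There is a random vector $z$ with the same total, with $z_i\in\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$ and $\mathbb Ez=w$, such that always*
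$$\operatorname{dist}_\infty\Big(\sum_i(z_i-w_i)Y(i),\ \tfrac{k_0}2\mathcal M\Big)\le C\min\{\tau,\sqrt{\tau L}\}.$$

Lemmas 6 and 7 produce one list with small slack. To prove Theorem 2, we use the spare coordinates to rule out any hyperplane separating the fair probabilities from such lists.

### 3.3 Algorithm Part III: Selecting from the Pool

The algorithm first keeps each pool member $i$ with probability $q^*/q_i$. Given its size, this *thinned pool* is a uniform subset of $N$, and its size is binomial with mean $\alpha k$. If it contains many members of every common type, we can run the lottery of Theorem 2 on types.

A pool of polynomial size may miss almost every type. In that case, we replace a missing agent by a combination of pool members with the same effect on the quotas. A *reserve* of length $m$ consists of $m$ pairs of independent uniform agents. One agent from each pair is seated, by default the first. The reserve *imitates* a pair $(i,i')$ if changing some of these choices adds exactly $Y(i)-Y(i')$ to the sum. Call $(i,i')$ *easy* if a random reserve imitates it with probability at least $1/2$.

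**Lemma 8.** *If the spare coordinates are zero, then all but a $2D\log_2(m+2)/m$ fraction of the pairs in $N^2$ are easy.*

The algorithm fills most seats by Lemma 7 and uses reserves to imitate the correction prescribed by Lemma 6.

## 4 Constant Slack

Total correlation can be large when each feature interacts slightly with a few others. A different argument covers this case, with explicit constants.

Suppose that the features take values in $\{0,1\}$ and that all types occur. For $y\in[0,1]^F$, let $A(y)=\{f:0<y_f<1\}$. Condition the type distribution on $x_f=y_f$ for $f\notin A(y)$. Then reweight it by $\exp(\sum_{f\in A(y)}\theta_fx_f)$, with $\theta$ chosen so that the mean is $y$. Call the result $\mu_y$. Its *influence matrix*, indexed by $A(y)$, is
$$\Psi(y)_{f'f}=\mu_y(x_{f'}=1\mid x_f=1)-\mu_y(x_{f'}=1\mid x_f=0).$$
Let $\sigma_-$ and $\sigma_+$ be the infimum and supremum of the singular values of all these matrices, and put $\kappa=(\sigma_+/\sigma_-)^2$. For $f\ne f'$, let $J_{ff'}$ be the largest absolute log odds ratio between $f$ and $f'$, given the values of all other features.

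**Theorem 9.** *Suppose that the features are binary, all types occur, and $\kappa<\infty$.*

*(a) For every $k$, there are random agents $X_1,\dots,X_k$, each uniform on $N$, whose slack is always less than $\lceil\kappa\rceil$.*

*(b) An $\varepsilon$-fair algorithm achieves this slack if $\alpha\ge8\log(T/\varepsilon)/p_0$, where $p_0$ is the smallest share of a type.*

*(c) If $\sum_{f'\ne f}J_{ff'}\le\beta<2$ for every $f$, then $\kappa\le(1-\beta/2)^{-2}$. In particular, the slack is less than two if $\beta\le2-\sqrt2$.*

For large panels, reserves can remove the slack altogether. Here the features need not be binary. Say that the population has *overlap $\gamma>0$* if, for every feature $f$ and any two of its values $v,v'$,
$$\sum_x\min\{\operatorname{share}(x,v),\operatorname{share}(x,v')\}\ge\gamma,$$
where $x$ ranges over the values of the other features.

**Proposition 10.** *If the population has overlap $\gamma$ and $\min\{\alpha,k\}\ge(|F|/(\gamma\varepsilon))^C$, then an $\varepsilon$-fair algorithm meets the quotas $\lfloor kn_{f,v}/n\rfloor$ and $\lceil kn_{f,v}/n\rceil$.*

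Both results are proved in Appendix C.

## 5 Lower Bounds

**Proposition 11.** *Let $s\ge2$ be a power of two, and let $1/(2p)$ be an integer. For every $|F|\ge s-1$, there are arbitrarily large populations with smallest share $p$ and $I\le sp\log(e/p)$ in which, whenever $k$ is an odd multiple of $s/(4p)$, every list of $k$ agents has slack at least $\sqrt s/4$.*

Among populations with total correlation at most $I_0\ge2$, a slack of order $\sqrt{I_0/(p\log(e/p))}$ can therefore be unavoidable. The next bound concerns the preconditions of Theorem 1.

**Proposition 12.** *Let the features be independent fair bits, and let all $q_i$ be equal. Suppose that, with probability at least $1/2$, the pool contains a panel of slack at most $\delta$, where $2\delta+1\le\sqrt k/e$. Then $\alpha\ge e^{|F|/k-2}$.*

Thus, even when $I=0$, improving substantially on the sampling error $\sqrt k$ requires a panel nearly as large as $|F|$ or a very large pool. The proofs are in Appendix D.

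## 6 Discussion

Adding a feature costs little quota slack if the feature is nearly independent of the others and has no rare values. In the worst case, the cost is determined, up to logarithmic factors, by $I$ and $p$.

Theorems 1 and 2 are asymptotic. They improve on $\sqrt{|F|}$ when $\tau L^4\ll|F|$, and we do not claim that they give better numbers for a panel with six features. Since joint entropy is at most $\log n$, this regime also requires a very large population. For large panels, Appendix B.5 removes that requirement when the agents' types are drawn from a distribution of small total correlation.

Two questions remain open. The first is whether the logarithms in Theorem 2 can be removed. The second is whether, for large panels, the slack of Theorem 1 can be achieved in time polynomial in $|F|$. Our use of reserves involves an exhaustive search, whereas the algorithm of [12] is polynomial.

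## Broader Impact

These results identify conditions under which organizers need not choose between tight quotas and equal chances. They rely on correct participation probabilities and population data. Errors in either would affect the fairness of the resulting panels.

# Appendix

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $I$, $p$, $T$ | Total correlation, smallest share of a value, number of types |
| $\tau$, $L$ | $(1+I)/p$ and $\log(\lvert F\rvert/p)$ |
| $\mu$, $\nu$ | Uniform law on $N$, product of the feature marginals |
| $Y$, $U$, $D$ | Encoding of an agent, its predictable part, its dimension |
| $\mathcal H$, $\Pi$ | Low-variance subspace, orthogonal projection onto it |
| $\mathcal M$ | Set of means reachable by reweighting |
| $\Sigma^+$ | Pseudoinverse of $\Sigma=\mu(YY^\top)$ |

## B Supplementary Material for Section 3

### B.1 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** (a) For a tree node $w$, let $m_w$ be its population share, and let $\delta_w$ be its count in the list minus $km_w$. At the root, $\delta_w=0$. If $w$ is a child of $j$, then
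$$\frac{\delta_w}{m_w}=\frac{\delta_j}{m_j}\pm\frac1{m_w}\sum_aY_j(X_a).$$
In a Huffman tree, the sibling of a node's parent is at least as heavy as the node. Shares therefore at least double every two steps toward the root. Summing along the path to a leaf gives the factor $2(1+\frac12+\frac14+\cdots)=4$.

(b) Let bars denote distributions of types. The negative part of $\log(\bar\mu/\nu)$ has $\bar\mu$-mean at most $1/e$. Since $\bar\rho\le2\bar\mu$,
$$\mathrm{KL}(\bar\rho\,\|\,\nu)\le\log2+2\bar\mu\big(\log_+(\bar\mu/\nu)\big)\le\log2+2I+2/e\le2(1+I).\tag{2}$$
Given the earlier answers, $B_j$ has probability $c_j\mathbf 1_{A_j}$ under $\nu$ and $c_j\mathbf 1_{A_j}+U_j$ under $\rho$. The chain rule and Pinsker's inequality give $\sum_{j\le d}\rho(U_j^2)\le1+I$. The spare coordinates add at most $2$.

(c) Take $\rho=\mu$, $\xi=Y-U$, and $h=\dim\mathcal H$. The coordinates of $\xi$ are orthogonal in $L^2(\mu)$. If the children of node $j$ have shares $m'$ and $m''$, then $\mu(Y_j^2)=m'm''/(m'+m'')\ge p/2$. Hence
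$$\mu(|\Pi\xi|^2)=\sum_{j\le d}\Pi_{jj}\big(\mu(Y_j^2)-\mu(U_j^2)\big)\ge(h-2)\frac p2-(1+I).$$
On the other hand, $\mu(|\Pi\xi|^2)\le2\mu(|\Pi Y|^2)+2\mu(|U|^2)\le hp/4+6(1+I)$. It follows that $h\le4+28\tau\le30\tau$. ∎

**Proof of Lemma 4.** Each seat $a$ holds a distribution $\rho_a$, initially $\rho$. At the start of round $j\le d$, it equals $\rho$ conditioned on the seat's answers to the earlier questions.

Put $t_a=\rho_a(B_j)$. While two of the $t_a$ are fractional, change them by a mean-zero random step that preserves their sum, keeps them in $[0,1]$, and makes one of them integral. If one fractional value remains, round it on its own without bias. Throughout the round, $\rho_a$ is the mixture, with weights $t_a$ and $1-t_a$, of its conditional laws on $B_j$ and on the complement. After round $d$, draw $X_a$ from $\rho_a$, one seat at a time, and replace $\rho_a$ by the point mass at $X_a$.

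Each $\rho_a$ is a martingale, so $X_a$ has law $\rho$. For $j\le d$, the coordinate $b_j$ is the change of $\sum_at_a$ during round $j$. It lies in $[-1,1]$ and has mean zero given the earlier rounds. The spare coordinates of $b$ vanish.

At most two seats change in any step. By the Cauchy–Schwarz inequality, $\prod_a\sqrt{\rho_a(e^{2g})}$ is therefore a supermartingale, and
$$\mathbb E\prod_ae^{g(X_a)}\le\rho(e^{2g})^{s/2}.$$
Now $\log x\le x-1$ gives the first inequality in (1). The second follows by applying the first to $tg$ and letting $t\to0$. ∎

### B.2 Proof of Lemma 5

Write $g_\theta(i)=\langle\theta,Y(i)\rangle$, and take function norms under $\mu$. The support function of $\mathcal M$ is $\frac12\|g_\theta\|_{L^1}$, so
$$\operatorname{dist}_\infty(Z,\tfrac s3\mathcal M)=\max_{\|\theta\|_1\le1}\Big(\langle\theta,Z\rangle-\frac s6\|g_\theta\|_{L^1}\Big).\tag{3}$$

**A second-moment bound.** Since $\rho(Y)=\rho(U)$, we have $Z=b+W$, where $W=\sum_aU(X_a)-s\rho(U)$. Hence
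$$Z=\Pi Z+(\mathrm{Id}-\Pi)W+(b-\Pi b).$$
Every $Y(i)$ lies in the range of $\Sigma$, so $Z$ does too. Also, $\|g_\theta\|_{L^2}=|\Sigma^{1/2}\theta|$. For all $\theta$, it follows that
$$\langle\theta,Z\rangle\le Q\|g_\theta\|_{L^2}+R\|\theta\|_1,\tag{4}$$
where $Q=|(\Sigma^+)^{1/2}\Pi Z|+\sqrt{8/p}\,|W|$ and $R=1+|\Pi b|$.

By (1) and Lemma 3(b), $\mathbb E|W|^2\le6s(1+I)$. By (1) and $\rho\le2\mu$, we have $\mathbb EZZ^\top\preceq4s\Sigma$. Lemma 4 also gives $\mathbb E|\Pi b|^2\le\dim\mathcal H$. With Lemma 3(c), these imply
$$\mathbb EQ^2\le Cs\tau,\qquad\mathbb ER\le C\sqrt\tau.\tag{5}$$

If $\|\theta\|_1\le1$, then $|g_\theta|\le1$, so $\|g_\theta\|_{L^2}^2\le\|g_\theta\|_{L^1}$. Thus (3) is at most $3Q^2/(2s)+R$, whose expectation is at most $C\tau$. This is the first bound of the lemma. As $\log2D\le3L$, it implies the second bound if $\tau<\log2D$. From now on, assume $\tau\ge\log2D$.

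**Approximating the maximizer.** Let $\theta=\theta(Z)$ attain the maximum in (3), and put $m=\mathbb E\|g_\theta\|_{L^1}$. Given $Z$, draw independent signed coordinate vectors $\omega_1,\omega_2,\dots$, each with mean $\theta$. Define
$$\theta_0=\mathbb E\theta,\qquad\theta_l=\mathbb E[\theta\mid\omega_1,\dots,\omega_{4^l}]\quad(l\ge1).$$
By Jensen's inequality, $\|\theta_l\|_1\le1$ and $\mathbb E\|g_{\theta_l}\|_{L^1}\le m$.

Fix an agent $i$. Let $\hat\theta_l$ be the average of the first $4^l$ draws, and let $G=g_{\theta-\hat\theta_l}(i)$. By Hoeffding's lemma, $G$ is subgaussian with parameter $2^{-l}$. Therefore
$$g_{\theta-\theta_l}(i)=G-\mathbb E[G\mid\omega_1,\dots,\omega_{4^l}]$$
is subgaussian with parameter $2\cdot2^{-l}$. For $l=0$, the same bound follows directly from $|g_\theta|\le1$. With $u_l=\theta_l-\theta_{l-1}$, the variable $g_{u_l}(i)$ is then subgaussian with parameter $6\cdot2^{-l}$.

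Put $\gamma_l=20\cdot2^{-l}\sqrt{\log2s}$. The subgaussian tail bound and Cauchy–Schwarz give
$$\mathbb E\big[e^{|g_{u_l}(i)|/\gamma_l};\ |g_{u_l}(i)|>\gamma_l\big]\le\frac1s,\qquad\mathbb P\big[|g_{\theta-\theta_l}(i)|>\gamma_l\big]\le\frac1s.\tag{6}$$

**The increments.** Let $0<\eta\le1/2$ and $\lambda=\eta/\gamma_l$. For each fixed vector $u$, inequality (1) and $\rho\le2\mu$ give
$$\mathbb E\exp\big(\lambda\langle u,Z\rangle-s\mu(\psi(2\lambda g_u))\big)\le1.$$
The vector $u_l$ takes at most $(2D)^{4^l}$ values. Summing over these values and applying Jensen's inequality,
$$\lambda\,\mathbb E\langle u_l,Z\rangle\le4^l\log2D+s\,\mathbb E\mu(\psi(2\lambda g_{u_l})).$$
For $|x|\le\gamma_l$, we have $\psi(2\lambda x)\le4\lambda^2x^2\le4\lambda\eta|x|$. For all $x$, we have $\psi(2\lambda x)\le e^{|x|/\gamma_l}$. By (6), the last term of the display is at most $8s\lambda\eta m+1$. Hence
$$\mathbb E\langle u_l,Z\rangle\le8\eta sm+2\cdot4^l\gamma_l\log(2D)/\eta.$$
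Sum this over $1\le l\le\ell$, taking $\eta=2^{(l-\ell)/2}/400$ at level $l$. Since $\mathbb E\langle\theta_0,Z\rangle=0$, we obtain
$$\mathbb E\langle\theta_\ell,Z\rangle\le\frac{sm}{12}+C\,2^\ell\log(2D)\sqrt{\log2s}.\tag{7}$$

**The remainder.** By (6), $\mathbb E\|g_{\theta-\theta_\ell}\|_{L^2}^2\le2\gamma_\ell m+4/s$. By (4), (5), and Cauchy–Schwarz,
$$\mathbb E\langle\theta-\theta_\ell,Z\rangle\le\sqrt{Cs\tau(2\gamma_\ell m+4/s)}+C\sqrt\tau\le\frac{sm}{12}+C\tau\gamma_\ell+C\sqrt\tau.\tag{8}$$
The terms $sm/12$ in (7) and (8) cancel the penalty in (3). The expected distance is thus at most
$$C\sqrt{\log2s}\,\big(2^\ell\log2D+2^{-\ell}\tau\big)+C\sqrt\tau.$$
Choosing $\ell\ge0$ with $2^\ell\le\sqrt{\tau/\log2D}<2^{\ell+1}$ completes the proof. ∎

### B.3 Proofs of Lemmas 6, 7, and 8

**Proof of Lemma 6.** Split the seats into blocks by repeatedly taking half of the remaining seats, rounded up. The sizes $s_1,\dots,s_t$ satisfy $s_1\ge s/2$, $s_{j+1}\ge s_j/3$, $s_t=1$, and $t\le\log_2(2s)$.

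Set $y_1=y$. Given $y_j\in s_j\mathcal M$, draw block $j$ by Lemma 4 from an admissible law that gives it expected sum $y_j$. Let $Z_j$ be its error, and let $-y_{j+1}$ be a point of $\frac{s_j}3\mathcal M$ nearest to $Z_j$ in the maximum norm. For $j<t$, we have $y_{j+1}\in s_{j+1}\mathcal M$, so the construction can continue. The total is
$$\sum_j(y_j+Z_j)=y+\sum_j(Z_j+y_{j+1})-y_{t+1}.$$
The last vector has maximum norm at most $1$. Apply Lemma 5 to each term $Z_j+y_{j+1}$, conditionally on the earlier blocks. Each agent's law is a mixture of admissible laws, and hence admissible. ∎

**Proof of Lemma 7.** Consider the points of the box $\prod_i[\lfloor w_i\rfloor,\lceil w_i\rceil]$ that have the same total and the same $Y$-sum as $w$. Choose a random vertex of this polytope with mean $w$. It has at most $D+1$ fractional entries.

Freeze the integral entries and repeat, now preserving only the total and the $\Pi Y$-sum. At most $h=\dim\mathcal H+1\le31\tau$ fractional entries remain. The $Y$-sum changes by some $e\in\mathcal H^\perp$ with $|e|\le(D+1)\sqrt D\le2D^{3/2}$. The function $\phi=\langle\Sigma^+e,Y\rangle$ satisfies $\mu(\phi Y)=e$ and $|\phi|\le16D^2/p$. Thus $e\in\frac{k_0}2\mathcal M$.

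Suppose first that the remaining fractional entries are dyadic, with finest bit $2^{-l}$. An even number of them have this bit set, because their total is an integer. Pair these entries, and give each pair opposite signs at random. By Hoeffding's inequality, some such signing has a $Y$-sum of maximum norm at most $2\sqrt{h\log4D}$. Add or subtract $2^{-l}$ times this signing, each with probability $1/2$. This clears the bit and preserves the total and the mean.

Summed over all bits, the error is at most $C\sqrt{\tau L}$. It is also trivially at most $h$. General entries follow by dyadic approximation, since the convex hull of the finitely many acceptable outcomes is closed. ∎

**Proof of Lemma 8.** Fix $m+1$ pairs, and choose the seated agents by independent fair bits $\sigma_0,\dots,\sigma_m$. Their $Y$-sum $S$ is determined by the counts in $B_1,\dots,B_d$, so it takes at most $(m+2)^d$ values. With entropy measured in bits,
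$$\sum_a\mathbb P[S\text{ determines }\sigma_a]\le\sum_a\big(1-\operatorname{Ent}(\sigma_a\mid S)\big)\le\operatorname{Ent}(S)\le d\log_2(m+2).$$
Now let the pairs be random. By symmetry, $S$ determines $\sigma_0$ with probability at most $D\log_2(m+2)/m$.

Relabel each pair so that its seated agent comes first, which leaves all agents independent and uniform. Let pair $0$ be $(i,i')$. If $S$ does not determine $\sigma_0$, then some choice seats $i'$ and has the same sum. In that case, the other $m$ pairs imitate $(i,i')$. Markov's inequality over $(i,i')$ finishes the proof. ∎

### B.4 Proof of Theorem 2

**One balanced list.** For every choice of spare coordinates, some list of $k$ agents satisfies $\|\sum_aY(X_a)\|_\infty\le\delta$, where $\delta=C\Delta\ge1$. Indeed, if $k\le k_0$, use Lemma 6 with $y=0$ and note that $\log2k_0\le CL$. Otherwise, apply Lemma 7 to $w=(k-k_0)\mu$. The resulting sum is within $C\Delta$ of some $e\in\frac{k_0}2\mathcal M$. Fill the last $k_0$ seats by Lemma 6 with $y=-e$.

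**A fair lottery.** We may assume $k>4\delta$, since otherwise independent draws suffice. We claim that $k\mu$ is a convex combination of the multiplicity vectors of lists with slack at most $9\delta$. By separation, it suffices to find, for each $g:N\to\mathbb R$, such a list with $\sum_ag(X_a)\ge k\mu(g)$.

Let $B$ consist of the $\lceil3\delta n/k\rceil$ agents with the smallest values of $g$, so that $3\delta\le k\mu(B)\le4\delta$. Shift $g$ so that $\max_Bg=0$, and put $G=\max_Ng\ge0$. As spare coordinates, take the centered versions of $\mathbf 1_B$ and of $g_+/G$, where $0/0=0$.

The balanced list has between $2\delta$ and $5\delta$ members in $B$, and its sum of $g_+$ is at least $k\mu(g_+)-\delta G$. Replace each member in $B$ by an agent maximizing $g$. By Lemma 3(a), the slack is now at most $4\delta+5\delta$. Since $g_+=0$ on $B$ and $g_+=g$ elsewhere, the new sum of $g$ is at least
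$$k\mu(g_+)-\delta G+2\delta G\ge k\mu(g).$$
This proves the claim. Drawing a list from the convex combination and ordering it uniformly at random makes each $X_a$ uniform. ∎

### B.5 Proof of Theorem 1

It suffices to prove $C\varepsilon$-fairness, since we can then rescale $\varepsilon$. Note that $n\ge r\ge\alpha k$.

**Small panels: $k\le K$ and $\alpha\ge K^2T$.** Call a type *rare* if its share is below $\varepsilon p/(kT)$, and *common* otherwise. Rare types have total share at most $\varepsilon p/k$.

Let $N'$ be the set of agents of common type. The uniform law on $N'$ is admissible, so by (2) its total correlation is at most $2(1+I)$. Its value shares are at least $p/2$ and differ from those of $N$ by at most $1/k$. Theorem 2, applied to $N'$, therefore gives a lottery with slack $C\Delta$ relative to $N$.

Each common type has expected count at least $K^2\varepsilon p$ in the thinned pool. Also, $\log T\le|F|\log(1/p)$. By the Chernoff bound for sampling without replacement, all common types have at least $k$ members there, except with probability $\varepsilon$. The same holds conditionally on any one rare agent being present. If this event does not occur, the algorithm fails.

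Otherwise, draw a list from the lottery, and seat the same number of agents of each type, chosen uniformly from the thinned pool. Then mark each rare member of the thinned pool with probability $1/\alpha$. If exactly one is marked, she replaces a panel member. This adds at most one to the slack.

The expected number of marked agents is at most $\varepsilon$. The list is independent of the pool, and agents of the same type are treated symmetrically. Each common agent is therefore selected with probability at least $(1-2\varepsilon)k/|N'|$. A rare agent is marked with probability $k/n$. Given that she is, another agent is marked with probability at most $\varepsilon$, so she is selected with probability at least $1-2\varepsilon$.

**Large panels: $k\ge K$ and $\alpha\ge K$.** Set the spare coordinates to zero. Below, "polynomial" means polynomial in $|F|/(p\varepsilon)$.

*Step 1: reserves.* By Lemma 8, there is a polynomial $m$ for which at most a $1/(16k_0)$ fraction of pairs are not easy.

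Let $e\in\frac{k_0}2\mathcal M$. Run Lemma 6 twice, independently, with $k_0$ seats and targets $-e$ and $0$. Call the lists $(X_a)$ and $(X'_a)$. Each pair $(X_a,X'_a)$ has law at most $4\mu\otimes\mu$, so all pairs are easy with probability at least $3/4$. By Markov's inequality, there exist $k_0$ easy pairs with
$$\Big\|e+\sum_a\big(Y(X_a)-Y(X'_a)\big)\Big\|_\infty\le C\Delta.\tag{9}$$

Form $k_0$ groups of $\lceil\log_2(k_0T^2/\varepsilon)\rceil$ independent reserves each. Imitation depends only on types. Thus, except with probability $\varepsilon$, every easy pair is imitated by some reserve in every group. Call the reserves *good* in this case. By (9), good reserves can cancel any $e\in\frac{k_0}2\mathcal M$ up to $C\Delta$. They fill a polynomial number $k_1$ of seats.

*Step 2: the algorithm.* Put $k'=k-k_1$, $\lambda=\lceil8D^2/\varepsilon^3\rceil$, and $M=\lambda k'$. If the exponent in $K$ is large enough, then
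$$k'\ge\max\{\lambda k_1,(1-\varepsilon)k\},\qquad4k_1^2\le\varepsilon n,\qquad2k_1+M+1\le\alpha k/2\le n/2.$$
Order the thinned pool at random. Its first $2k_1$ members form the reserves, and the next $M+1$ form a set $P$. There are enough members except with probability $\varepsilon$. The reserves are within total variation distance $\varepsilon$ of independent ones, so they are good except with probability $2\varepsilon$.

Let $Z_0$ be the $Y$-sum of the reserves' default members. The algorithm looks for weights
$$\pi\in\Big[\frac{1-2\varepsilon}\lambda,\,1\Big]^P,\qquad\sum_{i\in P}\pi_i=k',\qquad\Big\|Z_0+\sum_{i\in P}\pi_iY(i)\Big\|_\infty\le4.\tag{10}$$
It fails if the thinned pool is too small, the reserves are not good, or (10) is infeasible. Otherwise, it rounds $\pi$ by Lemma 7 and cancels the rounding error with the reserves. By Lemma 3(a), the panel has slack at most $C\Delta$.

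*Step 3: existence of the weights.* Consider the reserves together with a further set $S$ of $M$ agents, all drawn uniformly without replacement. Put
$$Z_1=\sum_{i\in S}Y(i),\qquad A=M\Sigma+\lambda\,\mathrm{Id},\qquad\hat A=\sum_{i\in S}Y(i)Y(i)^\top+\lambda\,\mathrm{Id}.$$
Sampling without replacement does not increase the variance of a sum. Hence
$$\mathbb E\big(|A^{-1/2}Z_1|^2+|A^{-1/2}\lambda Z_0|^2\big)\le D+\lambda^2k_1D/M\le2D,$$
and, in the Frobenius norm,
$$\mathbb E\big\|A^{-1/2}(\hat A-A)A^{-1/2}\big\|^2\le M\mu(|A^{-1/2}Y|^4)\le D^2/\lambda.$$
Except with probability $2\varepsilon$, the sum in the first display is at most $2D/\varepsilon$, and $\hat A\succeq A/2$.

On this event, let $u=\hat A^{-1}(Z_1+\lambda Z_0)$. Then $|u|^2\le8D/(\varepsilon\lambda)\le\varepsilon^2/D$. The weights $\pi_i=(1-\langle u,Y(i)\rangle)/\lambda$ lie in $[(1-\varepsilon)/\lambda,(1+\varepsilon)/\lambda]$ and satisfy
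$$Z_0+\sum_{i\in S}\pi_iY(i)=u,\qquad\Big|\sum_{i\in S}\pi_i-k'\Big|=\frac{|\langle u,Z_1\rangle|}\lambda\le\frac{6D}{\varepsilon\lambda}\le1.$$
Add any further agent with weight $1/\lambda$, and rescale the total to $k'$. Rescaling changes the weights by at most $2$ in $\ell_1$-norm, and the result satisfies (10).

*Step 4: fairness.* An agent $i$ lies in $P$ with probability at least $(1-\varepsilon)M/n$. Given this, the reserves and $S=P\setminus\{i\}$ are distributed as in Step 3, conditioned on avoiding $i$. The conditioning event has probability at least $1/2$, so the algorithm fails with conditional probability at most $8\varepsilon$. If it does not fail, it seats $i$ with probability $\pi_i\ge(1-2\varepsilon)/\lambda$. Since $M/\lambda=k'\ge(1-\varepsilon)k$, the algorithm is $C\varepsilon$-fair. ∎

**Remark.** Lemmas 3–8 hold for any finite probability space in place of $(N,\mu)$. The large-panel case therefore also applies when the agents' types are independent draws from a known distribution, for any $n\ge r$. In that setting, $I$, $p$, and the quotas refer to the distribution, and $q^*$ is a fixed lower bound on participation. Each agent's guarantee holds given her own type, averaged over the types of the others.

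## C Supplementary Material for Section 4

### C.1 Proof of Theorem 9

**(a)** Let $t=\lceil\kappa\rceil$. By separation, it suffices to find, for each function $g$ on types, $k$ types with slack below $t$ whose average value of $g$ is at least the population mean. Agents are then drawn uniformly within types.

Put $G(y)=\mu_y(g)$. For a finite exponential family, the mean map is a homeomorphism from the closure of the family onto the convex hull of the support [26]. Thus $G$ is continuous on $[0,1]^F$, and it is smooth on each open face.

Changing only $\theta_f$ moves $\mu_y$ along the segment between its two conditional laws given $x_f$. Consequently, $G$ is affine in the direction of each column of $\Psi(y)$, and
$$\operatorname{tr}\big(\nabla^2G(y)\,\Psi(y)\Psi(y)^\top\big)=0.\tag{11}$$

We maintain points $y^1,\dots,y^k\in[0,1]^F$, all initially equal to the mean type. Let $d_f$ count the seats $a$ with $f\in A(y^a)$, and call $f$ *active* if $d_f>t$. Let $\mathcal P$ be the polytope of configurations that keep all integral entries and, for every active $f$, the sum $\sum_ay_f^a$. We claim that, if a fractional entry remains, $\Phi=\sum_aG(y^a)$ attains its maximum over $\mathcal P$ at a point with fewer fractional entries.

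Fix a point in the relative interior of $\mathcal P$. Let $\zeta^a$ be independent centered Gaussian vectors supported on $A(y^a)$, with covariances $0\preceq S_a\preceq\sigma_+^2\mathrm{Id}$. For $f\in A(y^a)$, define
$$W_f^a=\begin{cases}\zeta_f^a-\frac1{d_f-1}\sum_{a'\ne a}\zeta_f^{a'}&\text{if $f$ is active},\\ \zeta_f^a&\text{otherwise}.\end{cases}$$
For active $f$, these entries sum to zero, so $W$ is tangent to $\mathcal P$.

The covariance of $W^a$ is $S_a+R_a$, where $R_a$ is linear in the other covariances. On $A(y^a)$, we have $\sum_{a'\ne a}S_{a'}\preceq\sigma_+^2\operatorname{diag}(d_f-1)$. Since $d_f-1\ge t$ for active $f$,
$$0\preceq R_a\preceq(\sigma_+^2/t)\,\mathrm{Id}\preceq\sigma_-^2\,\mathrm{Id}.$$
The map $(S_a)_a\mapsto(\Psi(y^a)\Psi(y^a)^\top-R_a)_a$ therefore preserves the compact convex set of allowed covariances. By Brouwer's theorem, it has a fixed point. There, each $W^a$ has covariance $\Psi(y^a)\Psi(y^a)^\top$.

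By (11), $\mathbb E[W^\top\nabla^2\Phi\,W]=0$, while $\mathbb E|W|^2>0$. For $\eta>0$, the function $\Phi+\eta\sum_a|y^a|^2$ thus has no maximum in the relative interior of $\mathcal P$. Letting $\eta\to0$ proves the claim.

Move to such a maximizer and repeat. The process ends at $k$ types, and $\Phi$ never decreases. When a feature first is inactive, its sum is still exact and at most $t$ of its entries are fractional. Its final error is therefore less than $t$.

**(b)** Each type has expected count at least $8k\log(T/\varepsilon)$ in the thinned pool. By the Chernoff bound, all counts are at least $k$, except with probability $\varepsilon$. On this event, draw types by (a) and seat uniformly chosen members of the thinned pool with those types. Symmetry within types gives $\varepsilon$-fairness.

**(c)** Conditioning on features and reweighting by $\exp(\sum_f\theta_fx_f)$ do not increase the entries of $J$. The logistic function is $\frac14$-Lipschitz. Under any $\mu_y$, flipping $x_{f'}$ therefore changes the conditional probability of $x_f=1$, given all other features, by at most $J_{ff'}/4$.

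Set $J_{ff}=0$. Dobrushin's comparison theorem [13, Theorem 8.20], applied to the two conditional laws given $x_f$, yields
$$|\Psi(y)_{f'f}|\le\sum_{l\ge1}\big((J/4)^l\big)_{f'f}\qquad(f'\ne f).$$
The matrix $J$ is symmetric with row sums at most $\beta$, so $\|\Psi(y)-\mathrm{Id}\|\le\beta/(4-\beta)$ in operator norm. It follows that $\sigma_+/\sigma_-\le(1-\beta/2)^{-1}$. ∎

### C.2 Proof of Proposition 10

Overlap $\gamma$ implies $p\ge\gamma$. We run the large-panel algorithm of Appendix B.5 with different reserves.

Before the reserves are used, (10) and Lemma 7 bound the slack by a polynomial in $|F|/\gamma$, whatever the size of the reserves. Fix target counts that are floors or ceilings and sum to $k$ for each feature. They can be reached by a polynomial number $k_2$ of *moves*, each of which shifts one unit from a value $v'$ to another value $v$ of the same feature.

Use $2k_2$ groups of $\lceil\log_2(2k_2T^2/\varepsilon)\rceil$ reserves each. Choose a polynomial length for which fewer than a $\gamma/2$ fraction of pairs are not easy.

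For a given move, draw $x$ with probability proportional to $\min\{\operatorname{share}(x,v),\operatorname{share}(x,v')\}$. Let $i$ and $i'$ be uniform agents of types $(x,v)$ and $(x,v')$. Each has law at most $\mu/\gamma$. If $i''$ is an independent uniform agent, then with positive probability both $(i,i'')$ and $(i'',i')$ are easy. Imitating these two pairs performs the move exactly. Good reserves can thus reach the target counts, and Steps 2–4 apply unchanged. ∎

## D Supplementary Material for Section 5

**Proof of Proposition 11.** Give each agent a label $x\in\mathbb F_2^{\log_2s}$. Each nonzero label has share $2p/s$, and the zero label has the remaining share. For each nonzero vector $f$, introduce the binary feature $\langle f,x\rangle$. Its value $1$ has share $p$. The total correlation is at most the sum of the features' entropies, which is at most $sp\log(e/p)$. Add independent fair bits to reach $|F|$ features, which changes neither $I$ nor $p$.

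For a list of $k$ agents, let $\delta_x$ be the count of label $x$ minus its proportional count. Then $\sum_x\delta_x=0$. For $x\ne0$, the proportional count is half an odd integer, so $|\delta_x|\ge1/2$. The error on feature $f$ is $-\hat\delta(f)/2$, where $\hat\delta(f)=\sum_x\delta_x(-1)^{\langle f,x\rangle}$. By Parseval's identity,
$$\sum_{f\ne0}\hat\delta(f)^2=s\sum_x\delta_x^2\ge\frac{s(s-1)}4.$$
Some feature therefore has error at least $\sqrt s/4$. ∎

**Proof of Proposition 12.** Every value of a $\operatorname{Binomial}(k,1/2)$ variable has probability at most $1/\sqrt k$. Hence $k$ independent uniform agents have slack at most $\delta$ with probability at most $((2\delta+1)/\sqrt k)^{|F|}\le e^{-|F|}$. The population thus contains at most $e^{-|F|}n^k/k!$ such panels.

Each of them lies in the pool with probability at most $(\alpha k/n)^k$. A union bound gives $1/2\le(e\alpha)^ke^{-|F|}$, and therefore $\log\alpha\ge|F|/k-2$. ∎
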